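# A Linear Gap in the Effectiveness of Deterministic At-Most-Once Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the at-most-once problem, $m$ asynchronous processes that share read/write registers must perform as many of $n$ jobs as they can, and no job may be performed twice. When up to $m-1$ processes may crash, no algorithm can guarantee more than $n-m+1$ jobs, and randomized algorithms attain this bound. Kentros and Kiayias gave a deterministic algorithm that guarantees $n-2m+2$ jobs and asked whether the difference can be removed. We show that five eighths of it cannot. For $m\ge3$ and $n\ge17m^2$, every deterministic algorithm has effectiveness at most $n-\lfloor 13(m-1)/8\rfloor$ against $m-1$ crashes, whatever its work and space. We also give a deterministic wait-free algorithm with effectiveness at least $n-2m+3$ for $m\ge 2$, and prove it optimal for $m=3,4$ and $n\ge17m^2$.

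## 1. Introduction

The *at-most-once problem*, due to Kentros, Kiayias, Nicolaou and Shvartsman [16], models the execution of jobs that are unsafe to repeat. There are $n$ jobs and $m$ asynchronous, crash-prone processes that communicate through atomic read/write registers. The *effectiveness* of an algorithm is the number of jobs it performs in the worst case. We consider the wait-free setting, in which up to $m-1$ processes may crash.

A process that stops just before a job looks the same to the others as one that stops just after it. Each crash can therefore cost one job, and effectiveness is at most $n-m+1$ [16]. Kentros and Kiayias [15] achieved $n-2m+2$ deterministically and left open whether the gap can be bridged. We prove that, for $n\ge 17m^2$, deterministic algorithms must lose about $5m/8$ jobs beyond the $m-1$ that crashes account for.

**Related Work:** For two processes the bound $n-m+1$ is attained deterministically [16]. Censor-Hillel [8] attained optimal effectiveness for every $m$ with randomization. Kentros, Kari and Kiayias [14] showed that a *strong* variant, in which the loss may depend only on the participants that crash, has no deterministic wait-free solution. That result does not restrict an algorithm that may lose $m-1$ jobs in every execution. With an infinite supply of names, Chlebus and Kowalski [9] gave a deterministic non-blocking naming algorithm that leaves only $m-1$ names unused. We know of no published upper bound below $n-m+1$ for the original problem.

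The algorithm of [15] derives from renaming [2], whose limits are understood through topology [12, 7]. In particular, if $q$ is a prime power, then $q$ processes with identifiers in $\{1,\dots,2q-1\}$ need $2q-1$ names; see [7] and the recent proof of Attiya and Paz [4]. Combined with our Lemma 3.1, this fact gives a loss of about $3m/2$. It gives no more, because the $m$ identifiers are fixed and so $q\le (m+1)/2$.

We use several existing ideas: signed counting of executions [3, 4, 7], the round-based simulation of Borowsky and Gafni [6], and the non-uniform subdivisions of Hoest and Shavit [13]. Lemma 4.1 is an analogue for integer vectors of a lemma of Hegedűs [10]. Lemma 4.2 is a special case of a theorem of Wilson [19].

**Contributions:** Let $E^*(n,m)$ be the best effectiveness of a deterministic read/write algorithm against $m-1$ crashes. For $m\ge3$ and $n\ge17m^2$ we prove
$$n-2m+3\;\le\;E^*(n,m)\;\le\;n-\left\lfloor\frac{13(m-1)}{8}\right\rfloor .$$
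The upper bound is the main result. In this range it separates deterministic from randomized effectiveness by at least $\lfloor5(m-1)/8\rfloor$ jobs. For $m=3,4$ we show that the left inequality is an equality. We do not determine $E^*(n,m)$ for $m\ge5$.

The upper bound comes from studying *cycles*. These are signed families of executions over which $j$ processes vary while all other processes see the same thing. The proof has two parts.

1. If the algorithm loses few jobs, the sets of jobs obtained by the $j$ processes cancel over every such cycle. Otherwise the remaining processes could not come close enough to finishing.
2. This cancellation lets us express the jobs obtained by a large group of processes through the views of fewer than $j$ members at a time. Doing so for two halves of the system produces, algebraically, a set of distinct jobs that is larger than the set of all available jobs.

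The two parts are compatible for $j$ up to about $m/4$, which gives the constant $13/8$.

**Outline:** Section 2 gives the model and the topological facts we need. Section 3 associates complexes with an algorithm. Sections 4 and 5 carry out the two parts of the proof. Section 6 presents and analyzes the algorithm, and Section 7 concludes.

## 2. Model, Definitions, and Efficiency

### 2.1 Model and Adversary

There are $m$ deterministic processes with identifiers $[m]=\{1,\dots,m\}$. They may run different programs and may share any number of atomic read/write registers of any size. An adversary chooses the schedule and the crashes. An execution is *fair* if each process crashes, halts, or takes infinitely many actions.

Registers and single-writer atomic snapshot memory implement each other wait-free [1, 5]. These implementations preserve safety and do not reduce effectiveness, so we work with snapshot memory. For the upper bound we may assume that each process repeats the following *step* forever: it updates its own component, scans the memory, and then possibly performs one job. A halted process takes steps that change nothing.

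### 2.2 At-Most-Once Problem and Effectiveness

The jobs are the elements of $[n]$. The following definition is from [16].

**Definition 2.1.** An algorithm $\mathcal A$ *solves the at-most-once problem* if no execution performs a job twice. Its *effectiveness* $E_{\mathcal A}(n,m,f)$ is the least number of jobs performed in a fair execution with at most $f$ crashes.

Thus $E^*(n,m)$ is the maximum of $E_{\mathcal A}(n,m,m-1)$ over deterministic algorithms that solve the problem.

### 2.3 Complexes and Chains

A finite simplicial complex is *chromatic* if its vertices are colored by processes and no face repeats a color. An *$I$-face* is a face with color set $I$. The *link* of a face $\tau$ consists of the faces $\sigma$ disjoint from $\tau$ for which $\sigma\cup\tau$ is a face. We write $*$ for the join of complexes or chains.

Fix a prime $p$. Let $C_I(X)$ be the $\mathbb F_p$-vector space whose basis is the set of $I$-faces of $X$, with $C_\emptyset(X)=\mathbb F_p$. For $i\in I$, the linear map $\pi_i:C_I(X)\to C_{I\setminus\{i\}}(X)$ deletes the vertex of color $i$. For $c\in C_K(X)$ and $I\subseteq K$, we write $c|_I$ for the result of deleting all colors outside $I$.

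**Definition 2.2.** An *$I$-cycle* is a chain $z\in C_I(X)$ with $\pi_i z=0$ for all $i\in I$.

Orient every face by increasing color. The boundary operator on $C_I(X)$ is then $\sum_{i\in I}\pm\pi_i$, with signs that depend only on $i$ and $I$. Its terms land in different color sets, so Definition 2.2 agrees with the usual notion in reduced homology.

A function $\varphi$ on $I$-faces, with values in an $\mathbb F_p$-vector space, extends linearly to $C_I(X)$. For $c\in C_K(X)$ with $K\supseteq I$ we put $\varphi(c)=\varphi(c|_I)$, and we say that $\varphi$ *depends on the colors $I$*. Two consequences of the definitions are used repeatedly.

- If $\pi_ic=0$, then every function that does not depend on color $i$ vanishes on $c$.
- If $c\in C_K(X)$ and $\pi_ic=0$ for all $i\in J$, then $c=\sum_\tau \tau*c_\tau$. Here $\tau$ ranges over the $(K\setminus J)$-faces and $c_\tau$ is a $J$-cycle in the link of $\tau$.

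A *chromatic subdivision* of $X$ is a subdivision that is a chromatic complex and in which each face of $X$ is subdivided using only its own colors. We use two standard facts.

**(T1)** *Let $Y$ be a chromatic subdivision of $X$. The subdivision chain map $\mathrm{sd}$ sends $C_I(X)$ to $C_I(Y)$ and commutes with every $\pi_i$. If $X$ uses only the colors $I$, then every $I$-cycle of $Y$ is the image of an $I$-cycle of $X$.*

This holds because $\mathrm{sd}$ commutes with the boundary and induces an isomorphism in reduced homology [17], and top-dimensional homology is the space of cycles.

**(T2)** *Let $P$ be a chromatic subdivision of a simplex with colors $K$, and let $\emptyset\ne I\subseteq K$. The subcomplex $P[I]$ of faces whose colors lie in $I$ satisfies $\tilde H_a(P[I];\mathbb F_p)=0$ for $a\le|I|-2$.*

This is the rank-selection theorem for balanced Cohen–Macaulay complexes [18], applied to a triangulated ball.

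## 3. From Algorithms to Complexes

In this section $\mathcal A$ is a deterministic at-most-once algorithm, and $s,r$ are integers with
$$E_{\mathcal A}(n,m,m-1)\ge n-m+1-s,\qquad 0\le s\le r\le n-m. \tag{1}$$
Lemma 3.1 shows that $\mathcal A$ can serve any $r-s$ requests for distinct jobs from a set of size $r$. Lemma 3.2 organizes such executions into rounds, in a way that allows finished processes to resume.

A process *claims* job $\ell$ when a scan leaves it in a state whose next action performs $\ell$.

**Lemma 3.1.** *There is a finite execution $\alpha_0$, in which the last action of every process makes a claim, such that the set $R$ of unclaimed jobs has size $r$ and the following hold.*

*(a) In every extension of $\alpha_0$, the new claims are for distinct jobs of $R$.*

*(b) Let $x_1,\dots,x_m\ge0$ have sum at most $r-s$. There is no infinite extension of $\alpha_0$ in which each process $i$ acts only while it has made fewer than $x_i$ new claims.*

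**Proof.** A claimed job either has been performed or can be performed by the next action of its claimant. Two claims for one job would thus give an execution that performs it twice. This gives (a).

Let $y_1,\dots,y_m\ge1$ have sum at most $n-s$. Suppose there is an infinite execution in which each process $i$ acts only while it has made fewer than $y_i$ claims in total. Declare crashed the processes with finitely many actions. The execution is then fair, has at most $m-1$ crashes, and performs at most $\sum_i(y_i-1)\le n-m-s$ jobs. This contradicts (1).

Now take $y_1=n-r-m+1$ and $y_i=1$ for $i>1$. Obtain $\alpha_0$ by running the processes one after another, each until its $y_i$-th claim. The previous paragraph shows that $\alpha_0$ is finite. Applied to the numbers $y_i+x_i$, it also gives (b). $\square$

We next describe *runs*, which simulate extensions of $\alpha_0$. A *record* $(i,a,\mathit{val})$ says that the $a$-th update of process $i$ after $\alpha_0$ writes $\mathit{val}$. Each process $i$ keeps a simulated state of $\mathcal A$ and a set $M_i$ of records. Initially all processes are *inactive* and are in their states at the end of $\alpha_0$. A run consists of finitely many activations and any number of rounds.

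- **Activation.** An inactive process $i$ is given a positive *quota* of further claims. It is also given a set $M_i$ of existing records that contains every scan result obtained so far. It creates the record of its next update, adds it to $M_i$, and becomes active. This record is *open*.
- **Round.** The adversary chooses an ordered partition of the active processes. Each active process $i$ receives the sets held at the start of the round by the processes in its own block and in earlier blocks. It replaces $M_i$ by their union. If its open record lies in their intersection $B$, it closes that record and obtains the *scan result* $B$.

On obtaining $B$, the process simulates a scan of the memory produced by applying the records of $B$ after $\alpha_0$. If this completes its quota, it becomes inactive. Otherwise it creates its next open record and adds it to $M_i$.

**Lemma 3.2.** *Every run has the same claims as some extension of $\alpha_0$. A run whose quotas sum to at most $r-s$ has only finitely many rounds with an active process.*

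**Proof.** At the start of a round, the set of every active process contains all earlier scan results. Activations preserve this property by definition. Rounds preserve it because all results of a round are contained in the set of any process of the first block, and every active process receives that set. In particular:

$(\ast)$ *A process that takes part in a round ends it with a set containing all scan results so far.*

Results of the same round are comparable under inclusion, and each contains all results of earlier rounds. So the distinct results form a chain $B_1\subset B_2\subset\cdots$. Put $B_0=\emptyset$. For $q=1,2,\dots$, execute the updates in $B_q\setminus B_{q-1}$ and then the scans with result $B_q$. Perform a claimed job just before the next update of its claimant, if that update is executed.

The $a$-th result of a process contains its $a$-th record and does not contain its $(a+1)$-st. Hence every process alternates updates and scans in the right order, and every scan returns the current memory. We have built an extension of $\alpha_0$ with the same claims.

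If the quotas sum to at most $r-s$, Lemma 3.1(b) allows only finitely many scans. In an infinite run, the set of active processes and all the sets $M_i$ would then eventually be constant. From then on, the processes in the first block of a round hold equal sets, so each closes its open record. This is a contradiction. $\square$

We represent a state of a run by a face. Its vertex of color $i$ is the complete history of process $i$, including the histories of the processes it has heard from. Consider a face with inactive part $\beta$ and active part $\sigma$. One round replaces it by $\beta*\chi(\sigma)$, where $\chi$ is the standard chromatic subdivision. Applied to a complex, one round therefore gives a chromatic subdivision [11, 13].

*Running* a finite complex means applying rounds until all vertices are inactive. If its facets describe states of runs with total quota at most $r-s$, this ends after finitely many rounds, by Lemma 3.2 and König's lemma.

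**Definition 3.1.** Fix positive integers $k\le m$ and $b$ with $kb\le r-s$. For $K\subseteq[m]$ with $|K|\le k$, let $\Delta_K$ be the face in which the processes of $K$ have just been activated, each with quota $b$ and the empty set of records. Let $P_K$ be the result of running $\Delta_K$. For a vertex or face $\sigma$, let $S(\sigma)\subseteq R$ be the set of jobs claimed in its histories.

The complexes $P_K$ are parts of one chromatic subdivision of $\bigcup_K\Delta_K$, so $P_K\cap P_{K'}=P_{K\cap K'}$. The vertices of any face of $P_K$ have pairwise disjoint sets of $b$ jobs.

## 4. Analysis of Cycles

In this section we prove that the sets of claimed jobs cancel over cycles with $j$ colors. We begin with two algebraic lemmas. Lemma 4.3 then lets the processes outside a cycle use up the remaining jobs, and Lemma 4.4 deduces the cancellation.

For a vector $x$ of nonnegative integers, $|x|$ denotes the sum of its coordinates.

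**Lemma 4.1.** *Let $t\ge0$ and let $p\ge(2t+1)(t+1)$ be prime. Let $F:\{x\in\mathbb N^{2t+1}:|x|\le p\}\to\mathbb F_p$ be a sum of functions that each depend on at most $t$ coordinates. If $F(x)=0$ whenever $|x|=p$, then $F(0)=0$.*

**Proof.** Put $\gamma=\lceil p/(t+1)\rceil\ge2t+1$ and write $\gamma(t+1)=p+e$, where $0\le e\le t$. Then
$$\gamma t+e=p+2e-\gamma<p. \tag{2}$$
We show that
$$\sum_{|x|=p}F(x)\prod_i\binom{\gamma}{x_i}=F(0).$$
By linearity we may assume $F(x)=\psi(x_I)$ with $|I|=t$. Summing over the other $t+1$ coordinates with Vandermonde's identity turns the left side into
$$\sum_{x_I\in\{0,\dots,\gamma\}^I}\psi(x_I)\binom{p+e}{p-|x_I|}\prod_{i\in I}\binom{\gamma}{x_i}.$$
Over $\mathbb F_p$ we have $(1+X)^{p+e}=(1+X^p)(1+X)^e$. Thus $\binom{p+e}{p}=1$, and $\binom{p+e}{u}=0$ for $e<u<p$. By (2), every $x_I\neq0$ in the sum satisfies $e<p-|x_I|<p$. Only $\psi(0)$ remains. $\square$

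**Lemma 4.2.** *Let $y\le a<p$ and $|W|\ge a+y$. Let $\nu$ map the $y$-subsets of $W$ to $\mathbb F_p$. If $\sum_{A\subseteq Y}\nu(A)=0$ for every $a$-subset $Y$ of $W$, then $\nu=0$.*

**Proof.** Fix a $y$-set $A_0$ and an $a$-set $B$ disjoint from it. Let $\nu_q$ be the sum of $\nu(A)$ over all $A\subseteq A_0\cup B$ with $|A\cap A_0|=q$. Sum the hypothesis over all $a$-sets $Y\subseteq A_0\cup B$ with $|Y\cap A_0|=q$. The result is a linear relation among $\nu_0,\dots,\nu_q$. The coefficient of $\nu_q$ is $\binom{a-y+q}{a-y}$, which is nonzero because $a<p$. By induction every $\nu_q$ is zero, and $\nu_y=\nu(A_0)$. $\square$

From here through Lemma 5.4 we assume (1). We also fix integers $j,b\ge1$, $t\ge0$, $k$ and a prime $p$ with
$$j+2t+1\le m,\quad j<k\le m,\quad p\ge(2t+1)(t+1),\quad s=j+t-1,\quad r=kb+p+s. \tag{3}$$
Since $t<p$, we may regard $\binom yt=y(y-1)\cdots(y-t+1)/t!$ as a polynomial of degree $t$ over $\mathbb F_p$.

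In the next two lemmas, $|K|=k$, the set $J\subseteq K$ has size $j$, $\tau$ is a $(K\setminus J)$-face of $P_K$, and $z$ is a $J$-cycle in the link of $\tau$. Put $W=R\setminus S(\tau)$, so that
$$|W|=jb+p+s.$$
For a $jb$-subset $A$ of $W$, let $\nu_z(A)$ be the total coefficient in $z$ of the faces $\sigma$ with $S(\sigma)=A$.

**Lemma 4.3.** *For every $U\subseteq W$,*
$$\binom{|U|-j}{t}\sum_{A\cap U=\emptyset}\nu_z(A)=0 .$$

**Proof.** Let $T$ be the round in which the last vertex of $\tau$ became inactive. The histories in $\tau$ determine $T$. Let $\Lambda$ be the link of $\tau$ in the complex obtained from $\Delta_K$ after $T$ rounds. Later rounds leave $\tau$ unchanged and create only vertices with longer histories. So the link of $\tau$ in $P_K$ is the result of running $\Lambda$. By (T1), $z=\mathrm{sd}\,z'$ for some $J$-cycle $z'$ of $\Lambda$.

Let $M$ be the set of records held by a vertex of $\tau$ that took part in round $T$. By $(\ast)$, $M$ contains all scan results of every $T$-round run whose final state contains $\tau$.

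Choose $Q\subseteq[m]\setminus J$ with $|Q|=2t+1$. Given $x\in\mathbb N^Q$ with $|x|\le p$, activate after round $T$ every $i\in Q$ with $x_i>0$, giving it quota $x_i$ and the set $M$. Process $i$ continues from its state in $\tau$ if $i\in K$, and from its state after $\alpha_0$ otherwise. Call the resulting vertex $u_i(x_i)$; it is inactive if $x_i=0$. This vertex is the same for all faces of $\Lambda$. Put $u(x)=\{u_i(x_i):i\in Q\}$.

Run the complex $\bigcup_x\Lambda*u(x)$, and write $\mathrm{sd}$ for its subdivision map. This terminates because the quotas sum to at most $kb+p=r-s$. For a final $(J\cup Q)$-face, let $A$ be the set of jobs claimed by the processes of $J$. Let $w_i$ be the number of jobs of $U$ that $i\in Q$ claimed after round $T$. Define
$$\Phi=\mathbf 1[A\cap U=\emptyset]\binom{|U|-j-\sum_{i\in Q}w_i}{t},\qquad F(x)=\Phi\big(\mathrm{sd}(z'*u(x))\big).$$
Since $\mathrm{sd}(z'*u(0))=z*u(0)$, the lemma asserts that $F(0)=0$. We check the two hypotheses of Lemma 4.1.

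*Each term of $F$ depends on at most $t$ coordinates.* Expand the binomial as a polynomial in the $w_i$. This writes $\Phi$ as a sum of functions $\Phi_I$, with $I\subseteq Q$ and $|I|\le t$, where $\Phi_I$ depends on the colors $J\cup I$. By (T1),
$$\Phi_I\big(\mathrm{sd}(z'*u(x))\big)=\Phi_I\big(\mathrm{sd}(z'*u(x)|_I)\big),$$
and the right side depends only on $x_I$.

*$F$ vanishes when $|x|=p$.* Every $\pi_i$ with $i\in J$ annihilates $\mathrm{sd}(z'*u(x))$. This chain therefore equals $\sum_\eta\eta*\zeta_\eta$, where $\eta$ ranges over $Q$-faces and each $\zeta_\eta$ is a $J$-cycle. Fix $\eta$, and let $U'$ be the set of jobs of $U$ not claimed in $\eta$. On faces containing $\eta$,
$$\Phi=\mathbf 1[A\cap U'=\emptyset]\binom{|U'|-j}{t}.$$

**Case 1: $|U'|>s$.** Exactly $s$ jobs of $W$ remain unclaimed, so $A$ meets $U'$ and $\Phi=0$.

**Case 2: $j\le|U'|\le s$.** Here $0\le|U'|-j\le t-1$, so the binomial is zero.

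**Case 3: $|U'|<j$.** Let $A_i$ be the set claimed by $i\in J$. These sets are disjoint, so
$$\mathbf 1[A\cap U'=\emptyset]=\prod_{\ell\in U'}\Big(1-\sum_{i\in J}\mathbf 1[\ell\in A_i]\Big).$$
Every term of the expanded product omits a color of $J$, and hence vanishes on $\zeta_\eta$.

In all cases $\Phi(\eta*\zeta_\eta)=0$. Thus $F(x)=0$ for $|x|=p$, and Lemma 4.1 gives $F(0)=0$. $\square$

**Lemma 4.4.** *Suppose that*
$$jb+t<p\qquad\text{or}\qquad j=1. \tag{4}$$
*Then $\nu_z=0$.*

**Proof.** First suppose $jb+t<p$. Apply Lemma 4.3 to all sets $U$ of size $p+j-1$. The binomial is $\binom{p-1}{t}\neq0$, and the complements $W\setminus U$ are exactly the subsets of size $jb+t$. Lemma 4.2 applies with $y=jb$ and $a=jb+t$, because $|W|\ge jb+p>y+a$.

Now suppose $j=1$, so that $s=t$. Assume that the link of $\tau$ has vertices $v,v'$ with $S(v)\ne S(v')$. Choose $U\subseteq W\setminus S(v)$ of size $t+1$ that meets $S(v')$. Lemma 4.3, applied to the cycle $v-v'$, gives $1=0$. So all vertices of the link have the same set of jobs. The coefficients of $z$ sum to zero, and hence $\nu_z=0$. $\square$

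## 5. Effectiveness Upper Bound

We now assume (4) as well. Lemmas 5.1 and 5.2 reduce general cycles to those of Lemma 4.4. Lemma 5.3 uses this to express the jobs of a group through fewer than $j$ views at a time. Lemma 5.4 combines two groups, and Theorem 5.5 follows by a choice of parameters.

**Lemma 5.1.** *Let $z$ be an $I$-cycle of $P_K$, with $I\neq\emptyset$. There is a chain $c\in C_K(P_K)$ with $c|_I=z$ and $\pi_ic=0$ for all $i\in I$.*

**Proof.** We construct chains $c_L\in C_L(P_K)$, for $L\subseteq K$, such that $\pi_ic_L=c_{L\setminus\{i\}}$ for all $i\in L$. Put $c_L=0$ if $L\not\supseteq I$, and put $c_I=z$.

Treat the sets $L\supsetneq I$ in order of size. With the signs of the boundary operator, $\sum_{i\in L}\pm c_{L\setminus\{i\}}$ is a cycle of dimension $|L|-2$ in $P_K[L]$, by the relations already established. By (T2) it is the boundary of some $c_L\in C_L(P_K)$. Comparing color sets gives $\pi_ic_L=c_{L\setminus\{i\}}$. Finally take $c=c_K$. $\square$

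**Lemma 5.2.** *Let $I\ne\emptyset$, and let $K_1,\dots,K_q$ be sets of size at most $k$ that contain $I$. Every $I$-cycle of $P_{K_1}\cup\dots\cup P_{K_q}$ is a sum of $I$-cycles, each lying in a single $P_{K_e}$.*

**Proof.** Let $X=\bigcup_eP_{K_e}[I]$. We prove by induction on $q$ both the lemma and the statement that $\tilde H_a(X)=0$ for $a\le|I|-2$. The case $q=1$ is (T2).

For $q>1$, write $X=X'\cup P_{K_q}[I]$, where $X'$ is the union of the first $q-1$ complexes. The intersection of these two parts is $X''=\bigcup_{e<q}P_{K_e\cap K_q}[I]$. The induction hypothesis applies to $X'$ and $X''$. In the Mayer–Vietoris sequence
$$\tilde H_a(X')\oplus\tilde H_a(P_{K_q}[I])\longrightarrow\tilde H_a(X)\longrightarrow\tilde H_{a-1}(X''),$$
the last group is zero for $a\le|I|-1$, so the first map is onto. For $a\le|I|-2$ this gives the vanishing. For $a=|I|-1$ it gives the decomposition of cycles. $\square$

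Introduce a variable $X_\ell$ for each $\ell\in R$. For a $G$-face $\sigma$, define
$$g_G(\sigma)=\prod_{\ell\in S(\sigma)}X_\ell\ \in\ \mathbb F_p[X_\ell:\ell\in R].$$
Write $g_i$ for $g_{\{i\}}$. Claims in a face are distinct, so $g_G=\prod_{i\in G}g_i$.

**Lemma 5.3.** *Let $|G|\le k$. There are functions $h_{G,I}$ on $I$-faces, for $I\subseteq G$ with $|I|<j$, such that*
$$g_G=\sum_{I}h_{G,I}$$
*on the $G$-faces of every $P_K$ with $K\supseteq G$. Their values lie in the span $V$ of the multilinear monomials of degree $|G|b$.*

**Proof.** Let $Y$ be the union of all $P_K$ with $K\supseteq G$ and $|K|\le k$. Suppose that, on the $G$-faces of $Y$,
$$g_G=\sum_{I\subseteq G,\ |I|\le a}\varphi_I,$$
where each $\varphi_I$ maps $I$-faces to $V$. This holds trivially for $a=|G|$. We show that if $a\ge j$, then $a$ can be lowered by one.

Fix $I\subseteq G$ with $|I|=a$. We claim that $\varphi_I$ vanishes on every $I$-cycle $z$ of $Y$. By Lemma 5.2 we may assume that $z$ lies in one $P_K$ with $K\supseteq G$. Enlarging $K$, we may also assume $|K|=k$. Let $c$ be the chain given by Lemma 5.1. Every other index set in the sum omits a color of $I$, so $g_G(c)=\varphi_I(z)$.

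Choose $J\subseteq I$ with $|J|=j$. Write $c=\sum_\tau\tau*c_\tau$, where each $c_\tau$ is a $J$-cycle in the link of $\tau$. By Lemma 4.4,
$$g_J(c_\tau)=\sum_A\nu_{c_\tau}(A)\prod_{\ell\in A}X_\ell=0.$$
Hence $g_G(c)=\sum_\tau g_{G\setminus J}(\tau)\,g_J(c_\tau)=0$, which proves the claim.

The linear map $\varphi_I:C_I(Y)\to V$ thus vanishes on the kernel of $(\pi_i)_{i\in I}$, and so it factors through that map. In other words, $\varphi_I$ is a sum of $V$-valued functions that each depend on $a-1$ colors. Doing this for every $I$ of size $a$ lowers $a$ by one. When $a<j$ we stop, and we extend the functions by zero to faces outside $Y$. $\square$

**Lemma 5.4.** *If $k\ge\lfloor m/2\rfloor+j$, then $r\ge mb$.*

**Proof.** For a function $\varphi$ that depends on a set $L$ of at most $k$ colors, define
$$\langle\varphi\rangle=\varphi(\mathrm{sd}\,\Delta_L).$$
By (T1), this equals $\varphi(\mathrm{sd}\,\Delta_K)$ for every $K\supseteq L$ with $|K|\le k$. In particular $\langle1\rangle=1$. We extend $\langle\cdot\rangle$ term by term to formal sums of such functions.

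Let $h_G$ be the formal sum $\sum_Ih_{G,I}$ from Lemma 5.3. Suppose that each term of $\psi$ depends on a color set $L$ with $|G\cup L|\le k$. Evaluating that term on $\mathrm{sd}\,\Delta_{G\cup L}$ gives
$$\langle\psi\,h_G\rangle=\langle\psi\,g_G\rangle,\qquad\langle\psi\,D h_G\rangle=\langle\psi\,D g_G\rangle, \tag{5}$$
where $D=\partial/\partial X_\ell$ for any $\ell\in R$.

Partition $[m]$ into $G$ and $G'$, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Every use of (5) below involves either $G$ and at most $j$ other colors, or $G'$ and at most $j-1$ other colors. In both cases there are at most $k$ colors. Consider the polynomial
$$\Theta=\langle h_G\,h_{G'}\rangle .$$
It is homogeneous of degree $mb$ and has degree at most two in each variable.

*$\Theta$ is nonzero.* Let $\mathbf 1$ be the point where all variables equal $1$. Each value of $g_G$ or $g_{G'}$ equals $1$ at this point. By (5),
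$$\Theta(\mathbf 1)=\langle g_G\,h_{G'}\rangle(\mathbf 1)=\langle h_{G'}\rangle(\mathbf 1)=\langle g_{G'}\rangle(\mathbf 1)=\langle1\rangle=1 .$$

*$\Theta$ is multilinear.* Fix $\ell\in R$. The values of $h_G$ and $h_{G'}$ are multilinear, so the coefficient of $X_\ell^2$ in $\Theta$ is
$$\begin{aligned}
\langle Dh_G\cdot Dh_{G'}\rangle&=\langle Dh_G\cdot Dg_{G'}\rangle\\
&=\sum_{i\in G'}\langle Dh_G\cdot Dg_i\cdot g_{G'\setminus\{i\}}\rangle\\
&=\sum_{i\in G'}\langle Dh_G\cdot Dg_i\cdot h_{G'\setminus\{i\}}\rangle\\
&=\sum_{i\in G'}\langle Dg_G\cdot Dg_i\cdot h_{G'\setminus\{i\}}\rangle .
\end{aligned}$$
The second equality is the product rule, and the others are instances of (5). The product $Dg_G\cdot Dg_i$ is zero on every face, because job $\ell$ cannot be claimed both by $i$ and by a process of $G$. So the coefficient is zero.

Thus $\Theta$ is a nonzero multilinear polynomial of degree $mb$ in $r$ variables, and $r\ge mb$. $\square$

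We can now prove the main result.

**Theorem 5.5.** *Let $m\ge3$ and $n\ge17m^2$. Every deterministic read/write algorithm $\mathcal A$ that solves the at-most-once problem satisfies*
$$E_{\mathcal A}(n,m,m-1)\le n-\left\lfloor\frac{13(m-1)}{8}\right\rfloor .$$
*For $m=4$ it satisfies the stronger bound $E_{\mathcal A}(n,4,3)\le n-5$.*

**Proof.** Put
$$j=\max\Big\{1,\Big\lfloor\frac{m-1}4\Big\rfloor\Big\},\quad t=\Big\lfloor\frac{m-j-1}2\Big\rfloor,\quad k=\Big\lfloor\frac m2\Big\rfloor+j,\quad s=j+t-1 .$$
Suppose that $E_{\mathcal A}(n,m,m-1)\ge n-m+1-s$. We choose $p$ and $b$ so that, with $r=kb+p+s$, conditions (1), (3) and (4) hold and $r<mb$. This contradicts Lemma 5.4.

**Case 1: $m\in\{3,4\}$.** Here $j=1$, $s=t=m-3$ and $k=m-1$. Take $p=7$ and $b=9$. Then $p\ge(2t+1)(t+1)$ and $p+s<b$, so $r<mb\le36\le n-m$.

**Case 2: $m\ge5$.** By Bertrand's postulate there is a prime $p$ with $m^2<p<2m^2$. It satisfies $p\ge(2t+1)(t+1)$. Put $b=\lfloor(p-t-1)/j\rfloor$, so that
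$$jb+t<p\le jb+j+t.$$
Since $t+1\le m$ and $j\le(m-1)/4$, we have $b\ge4m$. Therefore
$$p+s<jb+2(j+t)<(j+1)b .$$
Also $k+j+1=\lfloor m/2\rfloor+2j+1\le m$, so $r<mb$. Finally $j\ge m/8$, which gives $mb\le8p<16m^2\le n-m$.

In both cases we reach the contradiction, and so
$$E_{\mathcal A}(n,m,m-1)\le n-(m-1)-(j+t).$$
For $m=3$ and $m=4$ the right side is $n-3$ and $n-5$. For $m\ge5$,
$$j+t=\left\lfloor\frac{m-1+\lfloor (m-1)/4\rfloor}{2}\right\rfloor=\left\lfloor\frac{5(m-1)}8\right\rfloor,$$
and the theorem follows. $\square$

## 6. An Algorithm with Effectiveness $n-2m+3$

We complement the upper bound by combining two known rules. Let $m\ge2$. The *low* processes $1,\dots,m-1$ choose jobs by rank, as in [2, 15]. The *high* process $m$ works from the opposite end, as in the two-process solution of [16]. A process halts when it finds that the two sides have met.

Each component of the snapshot memory holds a set of jobs. Process $i$ keeps a set $\mathrm{DONE}_i$ and its latest scan $\mathit{view}$. All sets are initially empty. Process $i$ repeats the following.

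1. If $i=m$, let $c=n-|\mathrm{DONE}_i|$. Otherwise let $c$ be the $i$-th smallest positive integer that is neither in $\mathrm{DONE}_i$ nor in $\mathit{view}[q]$ for any low $q\ne i$.
2. If $c\notin[n]$, halt.
3. Update component $i$ to $\mathrm{DONE}_i\cup\{c\}$, and scan the memory into $\mathit{view}$.
4. If $c\in\mathit{view}[q]$ for a process $q$ on the other side, halt.
5. If $c\notin\mathit{view}[q]$ for all $q\ne i$, perform $c$ and add it to $\mathrm{DONE}_i$.

We call $c$ the *candidate* of the iteration. We first prove safety and termination, and then bound the effectiveness.

**Lemma 6.1.** *The algorithm solves the at-most-once problem and is wait-free.*

**Proof.** No process chooses a job it has already performed. If a process performs $c$, then $c$ stays in its component from the preceding update onward. If two processes both performed $c$, the later of their two preceding scans would show $c$ in the other's component, which line 5 forbids.

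Suppose that a nonempty set $L$ of processes runs forever. Only finitely many jobs are performed. The high process performs a job or halts in each iteration, so $L$ contains only low processes. Eventually all $\mathrm{DONE}$ sets, and the components of all processes outside $L$, are constant. Let $\Pi$ be the set of positive integers that lie neither in the final $\mathrm{DONE}$ sets of $L$ nor in the final components of the other low processes.

Eventually every candidate of each $i\in L$ is an element of $\Pi$ of rank at least $i$. Let $i_0=\min L$. From some point on, no other low component contains any of the first $i_0$ elements of $\Pi$. Process $i_0$ then chooses the element of rank $i_0$ and either halts or performs it. This is a contradiction. $\square$

**Theorem 6.2.** *For $m\ge2$, the algorithm has effectiveness at least $n-2m+3$ against $m-1$ crashes. Consequently, $E^*(n,m)=n-2m+3$ for $m\in\{3,4\}$ and $n\ge17m^2$.*

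**Proof.** Consider a fair execution with at most $m-1$ crashes. Let $d$ and $d'$ be the numbers of jobs performed by the low processes and by the high process. A low process excludes at most $d+m-2$ integers in line 1, so every low candidate is at most $d+2m-3$. Every high candidate is at least $n-d'$.

By Lemma 6.1 some process halts. Then a low candidate exceeds $n$, or a high candidate is $0$, or some job has been a candidate on both sides. In each case $d+2m-3\ge n-d'$, that is, $d+d'\ge n-2m+3$. The last statement follows from Theorem 5.5. $\square$

## 7. Conclusions

For $m\ge3$ and $n\ge17m^2$, the number of jobs that a deterministic read/write algorithm must lose against $m-1$ crashes lies between $\lfloor13(m-1)/8\rfloor$ and $2m-3$. In this range the bound $n-m+1$ cannot be attained, and the worst-case loss of the algorithm of Kentros and Kiayias is within a factor $16/13+o(1)$ of the best possible.

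The exact loss remains open for $m\ge5$. For $m=5$ and large $n$ it is $6$ or $7$. Our constant is limited in part by the condition $jb+t<p$ in Lemma 4.4; if the conclusion of that lemma held without it, Lemma 5.4 would give the constant $7/4$. It would also be interesting to determine the optimal loss when $n$ is only a constant multiple of $m$.
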